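# Abstention without disparities and without loss of accuracy: a square-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may abstain can satisfy Demographic Parity on the points it accepts, and it has been suggested that moderate abstention lets it do so at no cost in accuracy. We determine how much abstention this takes in the worst case. If all groups must be rejected at the same rate, no rate suffices. If the rates may differ, every binary classifier with disparity $\Delta$ can be made exactly fair, with no increase in risk, at a reject rate of order $\sqrt\Delta$. We compute the optimal group-wise rate exactly, for any number of groups. We also give the sharp bound on the overall rate in terms of the odds ratio. The upper bounds use two explicit rules built from unlabeled data, and the lower bounds hold against all classifiers. Finally, with $L$ labels and relative disparity $\varepsilon$, the optimal group-wise rate is of order $\sqrt\varepsilon\vee(L\varepsilon^2)^{1/3}$, capped at one.

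## 1 Introduction

Rejecting some instances lowers the risk on the remaining ones (Chow, 1970; Denis and Hebiri, 2020), while imposing Demographic Parity raises it (Menon and Williamson, 2018; Xian et al., 2023). Schreuder and Chzhen (2021) proposed to offset one effect with the other. They derived the optimal fair classifier for prescribed group-wise reject rates. They also argued, with experimental support, that tuning a common reject rate recovers the accuracy of an unconstrained classifier. This leads to a quantitative question: *if the Bayes classifier has a given disparity, which reject rate guarantees that some fair classifier is just as accurate?*

Other works design fair deferral or rejection methods (Madras et al., 2018; Lenders et al., 2025), show that rejection can worsen disparities (Jones et al., 2021), or post-process under general prescribed constraints (Chzhen et al., 2025). The closest is that of Yin et al. (2024). They characterize the reject rates for which an integer program with fairness and group-wise error constraints is feasible on a labeled sample. The decisions in that program may depend on the true labels, and its positive rates are not conditioned on acceptance. Their conditions therefore do not answer our question, which to our knowledge has not been studied.

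Our answer rests on an old observation: pooling two populations, in each of which two variables are independent, can create dependence (Yule, 1903; Fienberg and Gilbert, 1970; Good and Mittal, 1987). We use it in reverse, writing an unfair classifier as the pooled version of fair ones. The resulting quantity is a max-divergence analogue of the common information of Wyner (1975). Related quantities are studied by Yu and Tan (2020) and George et al. (2023), and a square root of similar origin appears in the E-value of VanderWeele and Ding (2017). Discarding or reweighting observations to reach a *single* independent table is also classical (Rudas et al., 1994; Kamiran and Calders, 2012), but it need not preserve the risk.

**Contributions.** We first show that a common reject rate can leave the risk inflated by a factor $1/(1-\Delta)$, however large that rate is. For unrestricted rates, we reduce the question to a decomposition problem that does not involve labels (Theorem 3.1). For binary labels we solve this problem exactly for the largest group-wise reject rate (Theorem 3.2), and we derive the sharp bound on the overall rate (Theorem 3.3). The construction yields a post-processing method with finite sample guarantees. For many labels we find the optimal rate up to an absolute constant (Theorem 5.1).

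**Notation.** We write $[K]=\{1,\dots,K\}$, and $\vee,\wedge$ for maximum and minimum. The all-ones matrix is $\mathbf 1$, the entrywise product is $\circ$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

## 2 Problem presentation

Let $(X,S,Y)\sim\mathbb P$ take values in $\mathbb R^d\times[K]\times\mathcal Y$, with group weights $p_s=\mathbb P(S=s)>0$. Unless stated otherwise, $\mathcal Y=\{0,1\}$ and $\eta=\mathbb E[Y\mid X,S]$. A classifier $g$ maps $(X,S)$, together with independent randomness, to $\mathcal Y\cup\{r\}$, where $r$ means abstention. Following Schreuder and Chzhen (2021), set

$$
\begin{aligned}
&\mathcal R(g)=\mathbb P(g\ne Y\mid g\ne r),\\
&\mathrm{NAb}_s(g)=\mathbb P(g\ne r\mid S=s), &&\mathrm{NAb}(g)=\mathbb P(g\ne r),\\
&\mathrm{PT}_s(g)=\mathbb P(g=1\mid S=s,g\ne r), &&\mathrm{PT}(g)=\mathbb P(g=1\mid g\ne r).
\end{aligned}
$$

**Fairness constraint.** We call $g$ *fair* if $\mathrm{NAb}(g)>0$ and $g$ is independent of $S$ given $g\ne r$. Equivalently, the matrix $(\mathbb P(g=y\mid S=s))_{s\in[K],y\in\mathcal Y}$ has rank one. For binary labels this means $\mathrm{PT}_s(g)=\mathrm{PT}(g)$ whenever $\mathrm{NAb}_s(g)>0$.

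The *table* of a classifier $f$ that never abstains is $T_{sy}=\mathbb P(f=y\mid S=s)$. All tables are assumed to have positive entries. For binary labels we write

$$
t_s=T_{s1},\quad \bar t=\sum_sp_st_s,\quad a=\min_st_s,\quad b=\max_st_s,\quad \Delta=b-a,\quad \omega=\frac{b(1-a)}{a(1-b)},
$$

and assume $\Delta>0$. Thus $\Delta$ is the disparity and $\omega$ is the largest odds ratio between two groups.

**Common reject rate.** For smooth score distributions, a small common reject rate is enough. This is consistent with the experiments of Schreuder and Chzhen (2021).

**Proposition 2.1.** *Suppose that the quantile functions of $(\eta\mid S=s)$ are $\Lambda$-Lipschitz. Let $f^*$ be a Bayes classifier with disparity $\Delta$, and suppose $\Gamma:=\frac12-\mathcal R(f^*)\ge\sqrt2\Lambda\Delta$. Then some fair $g$ rejects every group at rate $2\Lambda\Delta^2/\Gamma$ and satisfies $\mathcal R(g)\le\mathcal R(f^*)$.*

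Without smoothness, a common rate may never close the gap.

**Proposition 2.2.** *Fix $p$ and $T$.*

1. *For every $f$ with table $T$, some fair $g$ rejects every group at rate $\Delta$ and satisfies $\mathcal R(g)\le\mathcal R(f)/(1-\Delta)$.*
2. *There is a distribution with weights $p$, whose Bayes classifier $f^*$ has table $T$ and positive risk, such that every fair $g$ with $\mathrm{NAb}_1(g)=\dots=\mathrm{NAb}_K(g)$ satisfies $\mathcal R(g)\ge\mathcal R(f^*)/(1-\Delta)$.*

**Break-even rate.** We therefore let the rates differ, and measure coverage by either

$$N_{\rm gr}(g)=\min_s\mathrm{NAb}_s(g)\qquad\text{or}\qquad N_{\rm av}(g)=\mathrm{NAb}(g).$$

Fix $p$, $T$ and $N\in\{N_{\rm gr},N_{\rm av}\}$. A level $\alpha\in(0,1]$ is *attainable* if, for every distribution with weights $p$ and a Bayes classifier $f^*$ with table $T$, there exists $g$ such that

$$g\text{ is fair},\qquad N(g)\ge\alpha,\qquad\mathcal R(g)\le\mathcal R(f^*).\tag{BE}$$

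Let $\alpha^*_{\rm gr}$ and $\alpha^*_{\rm av}$ be the suprema of the attainable levels, with $\sup\emptyset=0$. The *break-even reject rates* are $1-\alpha^*_{\rm gr}$ and $1-\alpha^*_{\rm av}$. In (BE), $g$ may use full knowledge of $\mathbb P$ and may overturn the predictions of $f^*$.

## 3 Optimal reject rate

A *filter* is a nonzero matrix $A\in[0,1]^{[K]\times\mathcal Y}$. The classifier $f_A$ outputs $f$ with probability $A_{S,f}$ and abstains otherwise. It is fair if and only if $T\circ A$ has rank one. Let $\mathcal F_\alpha$ be the set of filters for which $f_A$ is fair and $N(f_A)\ge\alpha$. For a given $N$, this set depends on the distribution only through $p$ and $T$.

Finitely many filters $A^j$ are *complementary* if $\sum_jc_jA^j=\mathbf 1$ for some $c_j\ge0$.

**Theorem 3.1.** *Let $\mathcal Y$ be any finite label set.*

1. *If the filters $A^j$ are complementary, then $\min_j\mathcal R(f_{A^j})\le\mathcal R(f)$ for every distribution and every $f$.*
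2. *If $\mathcal F_\alpha$ contains no complementary family, then (BE) has no solution for some distribution with weights $p$ and Bayes table $T$. For binary labels, $(\eta\mid S=s)$ can be taken non-atomic for all $s$.*

*Hence $\alpha$ is attainable if and only if $\mathcal F_\alpha$ contains a complementary family.*

In the worst case, then, neither confidence scores nor overturned predictions help. Moreover, any guarantee that holds for all Bayes classifiers with table $T$ holds for every classifier with that table.

For binary labels, two filters suffice for the results below. Given $0\le\ell\le a$ and $b\le h\le1$, define

$$
\alpha^h_s=\frac{b(t_s-\ell)}{h(b-\ell)},\qquad\alpha^\ell_s=\frac{(1-a)(h-t_s)}{(1-\ell)(h-a)},\tag{1}
$$

$$
A^\tau_{s1}=\frac{\tau\,\alpha^\tau_s}{t_s},\qquad A^\tau_{s0}=\frac{(1-\tau)\,\alpha^\tau_s}{1-t_s},\qquad\tau\in\{\ell,h\}.\tag{2}
$$

The filter $A^\tau$ accepts group $s$ at rate $\alpha^\tau_s$ and has positive rate $\tau$ in every accepted group.

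**Theorem 3.2.** *The matrices $A^\ell,A^h$ are complementary filters, and both give fair classifiers. For all $K$, $p$ and $T$,*

$$
\alpha^*_{\rm gr}=\max_{0\le\ell\le a,\ b\le h\le1}\left\{\frac{b(a-\ell)}{h(b-\ell)}\wedge\frac{(1-a)(h-b)}{(1-\ell)(h-a)}\right\}.\tag{3}
$$

*If $\Delta(1-a)\le a^2$ and $\Delta b\le(1-b)^2$, the maximum is reached at $\ell=a-\sqrt{\Delta(1-a)}$ and $h=b+\sqrt{\Delta b}$, and*

$$
\alpha^*_{\rm gr}=\frac1{\big(1+\sqrt{\Delta/b}\big)\big(1+\sqrt{\Delta/(1-a)}\big)}.\tag{4}
$$

*For $K=2$, the level $\alpha^*_{\rm av}$ is given by (3) with $a-\ell$ and $h-b$ replaced by $\bar t-\ell$ and $h-\bar t$.*

The group-wise rate depends neither on the number of groups nor on their weights. As $a,b\to t\in(0,1)$,

$$1-\alpha^*_{\rm gr}\sim\Big(\frac1{\sqrt t}+\frac1{\sqrt{1-t}}\Big)\sqrt\Delta .$$

The square root has a geometric explanation. The laws of $(S,f)$ that satisfy parity form a saddle-shaped surface. A chord of length $\rho$ departs from this surface by a distance of order $\rho^2$, and it must pass through a point at distance of order $\Delta$.

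When the constraint is the total workload of human experts, the relevant quantity is $\alpha^*_{\rm av}$.

**Theorem 3.3.** *For every $\omega>1$, the infimum of $\alpha^*_{\rm av}$ over all $K$, $p$ and tables with odds ratio $\omega$ equals*

$$\frac1{1+\sqrt{1-1/\omega}}\ \wedge\ \frac1\omega .$$

The first term is the smaller one exactly when $\omega\le(1+\sqrt5)/2$. It corresponds to two balanced groups, whereas the second corresponds to a very small group. The following distribution attains the first term.

**Example 3.4.** Label two equally likely groups by $S\in\{0,1\}$. Let $X\in\{0,1\}$ satisfy $\mathbb P(X=S\mid S)=(1+\Delta)/2$. Set $Y=X$ when $X=S$, and let $Y\ne X$ with probability $1/3$ otherwise. The Bayes classifier is $X$, and its disparity is $\Delta$. Every fair $g$ with $\mathcal R(g)\le\mathcal R(f^*)$ satisfies

$$\mathrm{NAb}(g)\le\frac{1+\Delta}{(1+\sqrt\Delta)^2}.\tag{5}$$

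Take, for instance, positive rates of $49.5\%$ and $50.5\%$ in two equal groups. Rejecting $1\%$ of the population is enough for parity. To guarantee parity at the Bayes risk, one needs a reject rate of about $16.5\%$ overall, or a group-wise cap of about $23\%$.

## 4 Empirical method and finite sample guarantees

Let $f$ be a pre-trained classifier. Suppose that $p$ is known and that we observe $n_s$ fresh i.i.d. unlabeled points from each group $s$.

**Algorithm 1.**

1. Compute the empirical positive rates $\hat t_s$ of $f$ and their extremes $\hat a,\hat b$.
2. Solve (3) with $\hat a,\hat b$. Denote a maximizer by $(\ell,h)$ and the value by $\hat\alpha$.
3. Build the filters (2) from $\hat t$, and return the two filtered classifiers $\hat g_\ell,\hat g_h$.

We assume $0<\hat a<\hat b<1$. For $\delta\in(0,1)$, set

$$u=\frac1{\hat a\wedge(1-\hat b)}\sqrt{\frac{\log(2K/\delta)}{2\min_sn_s}},\qquad\pi=\frac{\sum_sp_s\hat t_s-\ell}{h-\ell}.$$

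**Proposition 4.1.** *For every such sample, $\mathcal R(\hat g_\ell)\wedge\mathcal R(\hat g_h)\le\mathcal R(f)$. With probability at least $1-\delta$, whenever $u<1$, both $\hat g\in\{\hat g_\ell,\hat g_h\}$ satisfy*

$$\mathrm{NAb}_s(\hat g)\ge(1-u)\hat\alpha\quad\text{and}\quad|\mathrm{PT}_s(\hat g)-\mathrm{PT}(\hat g)|\le u\qquad\text{for all }s,$$

*and in addition $\pi\mathcal R(\hat g_h)+(1-\pi)\mathcal R(\hat g_\ell)\le\mathcal R(f)/(1-u)$.*

The first risk bound has no remainder term and needs no estimate of $\eta$. Labels are needed only to choose between two candidates. By the last bound, a single coin toss can replace them if a guarantee on average is enough.

The vectors (1) also supply two candidates for the group-wise rates that the method of Schreuder and Chzhen (2021) takes as input. At the population level, minimizing the risk under those rates can only improve on the corresponding filters.

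## 5 More than two labels

The number of groups plays no role in Theorem 3.2. The number of labels does matter, and beyond a threshold it changes the exponent.

Write $\bar T_y=\sum_sp_sT_{sy}$. Let $\rho^*(L,\varepsilon)$ be the supremum of $1-\alpha^*_{\rm gr}$ over all $K$, all $p$, and all tables with at most $L$ labels such that $|T_{sy}/\bar T_y-1|\le\varepsilon$ for all $s,y$.

**Theorem 5.1.** *Let $L\ge2$, $\varepsilon\in(0,1)$ and $\varrho=\sqrt\varepsilon\vee(L\varepsilon^2)^{1/3}$. Then*

$$\tfrac12(1\wedge\varrho)\le\rho^*(L,\varepsilon)\le16(1\wedge\varrho).$$

The square-root law thus persists up to $L\asymp\varepsilon^{-1/2}$. A constant reject rate becomes necessary at $L\asymp\varepsilon^{-2}$.

## 6 Conclusion

For binary labels, abstention can always remove the accuracy cost of Demographic Parity. In the worst case this requires unequal reject rates of order $\sqrt\Delta$, although $\Delta$ suffices for parity alone and order $\Delta^2$ suffices for smooth scores. The guarantee concerns the pooled risk on accepted points. It relies on changing the composition of the accepted population, and it does not protect the risk of each group or the rejected individuals. A report that parity was reached at no loss of accuracy should therefore include the group-wise reject rates.

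## Structure of Appendix

Appendix A proves Theorem 3.1, and Appendix B proves Theorem 3.2. Example 3.4 and Theorem 3.3 are treated in Appendix C, and the propositions of Section 2 in Appendix D. Appendices E and F prove Proposition 4.1 and Theorem 5.1.

Throughout, $m_{sy}=p_sT_{sy}$ is the law of $(S,f)$, and $q^A=(m\circ A)/\langle m,A\rangle$ is the law of $(S,f_A)$ given acceptance. For binary labels, $-$ and $+$ denote two groups with $t_-=a$ and $t_+=b$. All $2\times2$ matrices have rows $(-,+)$ and columns $(0,1)$.

## A Reduction to complementary filters

**Sufficiency.** Let $e_{sy}=\mathbb P(Y\ne y\mid S=s,f=y)$. Then $\mathrm{NAb}(f_A)=\langle m,A\rangle$ and $\mathrm{NAb}(f_A)\mathcal R(f_A)=\langle m\circ e,A\rangle$. Both are linear in $A$, so $\sum_jc_jA^j=\mathbf 1$ gives

$$
\sum_jc_j\mathrm{NAb}(f_{A^j})=1,\qquad\sum_jc_j\mathrm{NAb}(f_{A^j})\,\mathcal R(f_{A^j})=\mathcal R(f).\tag{6}
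$$

Thus $\mathcal R(f)$ is a weighted average of the risks $\mathcal R(f_{A^j})$, which proves the first claim.

**Separation.** Since $m$ has positive entries, filters $A^j$ are complementary if and only if $m$ is a convex combination of the $q^{A^j}$. The set $\mathcal F_\alpha$ is compact and $A\mapsto q^A$ is continuous on it. If $\mathcal F_\alpha$ contains no complementary family, strict separation yields a matrix $e$ with

$$\langle q^A,e\rangle>\langle m,e\rangle\qquad\text{for all }A\in\mathcal F_\alpha.\tag{7}$$

After scaling and adding a constant, we may assume $1\le e_{sy}\le2$. If $\mathcal F_\alpha$ is empty, take $e=\mathbf 1$.

**A hard distribution.** Let $(S,Z)\sim m$, let $\xi$ be independent and uniform on $[0,1]$, and let $X$ encode $(Z,\xi)$. For $0<\epsilon<1/6$, define $\mathbb P_\epsilon$ by

$$\mathbb P_\epsilon(Y\ne Z\mid X,S)=\epsilon(e_{SZ}+\epsilon\xi)<\tfrac12,$$

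with the labels other than $Z$ equally likely. The Bayes classifier is $f^*=Z$, and its table is $T$. For binary labels, $\eta$ is non-atomic in each group.

Suppose that, along a sequence $\epsilon_n\to0$, (BE) has a solution $g_n$ under $\mathbb P_{\epsilon_n}$. A prediction other than $Z$ is wrong with conditional probability at least $1/2$. Hence

$$\mathbb P(g_n\notin\{Z,r\})\le2\mathcal R(g_n)\le2\mathcal R(f^*)\to0.$$

Let $A^n_{sy}=\mathbb P(g_n=y\mid S=s,Z=y)$, and pass to a subsequence along which $A^n\to A$. Then $\mathbb P(g_n=y\mid S=s)\to T_{sy}A_{sy}$. Having rank at most one and coverage at least $\alpha$ are closed conditions, so $A\in\mathcal F_\alpha$. Counting only the errors made on $\{g_n=Z\}$, we obtain

$$
\langle m,e\rangle+\frac{\epsilon_n}2=\frac{\mathcal R(f^*)}{\epsilon_n}\ge\frac{\mathcal R(g_n)}{\epsilon_n}\ge\frac{\langle m\circ A^n,e\rangle}{\mathrm{NAb}(g_n)}\longrightarrow\langle q^A,e\rangle .
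$$

This contradicts (7). So (BE) has no solution under $\mathbb P_\epsilon$ for small $\epsilon$. ∎

## B Derivation of the optimal rate

**Feasibility.** The rates (1) lie in $[0,1]$. Since $\ell\le t_s\le b\le h$,

$$A^h_{s1}=\frac{1-\ell/t_s}{1-\ell/b}\in[0,1],\qquad0\le A^h_{s0}\le\alpha^h_s\le1.$$

Exchanging the two labels gives the same conclusion for $A^\ell$. Row $s$ of $T\circ A^\tau$ is $\alpha^\tau_s(1-\tau,\tau)$, so both filters give fair classifiers. Put

$$c_h=\frac{h(b-\ell)}{b(h-\ell)},\qquad c_\ell=\frac{(1-\ell)(h-a)}{(1-a)(h-\ell)}.$$

Then

$$c_h\alpha^h_s=\frac{t_s-\ell}{h-\ell},\qquad c_\ell\alpha^\ell_s=\frac{h-t_s}{h-\ell}.\tag{8}$$

These weights sum to one and average $h$ and $\ell$ to $t_s$. Hence $c_hA^h+c_\ell A^\ell=\mathbf 1$.

The two terms in (3) are $\min_s\alpha^h_s$ and $\min_s\alpha^\ell_s$. Their versions with $\bar t$ are $\sum_sp_s\alpha^h_s$ and $\sum_sp_s\alpha^\ell_s$. By Theorem 3.1, the claimed levels are attainable.

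**Two filters are optimal.** Let $\nu(x,z)=x\wedge z$ for $N_{\rm gr}$, and $\nu(x,z)=p_-x+p_+z$ for $N_{\rm av}$ with $K=2$. For a nonnegative $2\times2$ matrix $M$, write $\nu(M)$ for $\nu$ applied to its row sums. Define

$$\mathcal C=\{M\ge0:\ \alpha M_{+1}\le b\,\nu(M),\ \ \alpha M_{-0}\le(1-a)\,\nu(M)\}.$$

Since $\nu$ is concave and positively homogeneous, $\mathcal C$ is a convex cone. It contains the matrix $T'$ formed by rows $-$ and $+$ of $T$.

If $A\in\mathcal F_\alpha$, rows $-$ and $+$ of $T\circ A$ form a rank-one matrix $M\le T'$ with $\nu(M)\ge\alpha$, so $M\in\mathcal C$. By Theorem 3.1, if $\alpha$ is attainable, then $T'$ is a finite sum of rank-one elements of $\mathcal C$.

**Lemma B.1.** *If $T'$ is a finite sum of rank-one elements of $\mathcal C$, then it is a sum of two rank-one elements of $\mathcal C$.*

*Proof.* Every nonnegative rank-one matrix is a positive multiple of $M(w,\tau)=(1-w,w)^\top(1-\tau,\tau)$ for some $w,\tau\in[0,1]$. This matrix lies in $\mathcal C$ if and only if

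$$\alpha w\tau\le b\,\nu(1-w,w)\qquad\text{and}\qquad\alpha(1-w)(1-\tau)\le(1-a)\,\nu(1-w,w).$$

Fix $\tau$. By concavity, the first inequality holds on an interval $[0,\overline w(\tau)]$, which shrinks as $\tau$ grows. The second holds on an interval $[\underline w(\tau),1]$, which expands as $\tau$ grows. Thus $\overline w$ and $\underline w$ are both non-increasing.

If $M(w,\tau)\in\mathcal C$, then $\underline w(\tau)\le w\le\overline w(\tau)$. Both $M(\underline w(\tau),\tau)$ and $M(\overline w(\tau),\tau)$ therefore lie in $\mathcal C$, and $M(w,\tau)$ is a convex combination of them. Splitting every summand in this way gives $T'=U+V$, where

$$U=\sum_j\mu_jM(\overline w(\tau_j),\tau_j)\in\mathcal C,\qquad V=\sum_j\mu'_jM(\underline w(\tau_j),\tau_j)\in\mathcal C,$$

with $\mu_j,\mu'_j\ge0$. By the Cauchy–Binet formula and monotonicity,

$$\det U=\sum_{i<j}\mu_i\mu_j\big(\overline w(\tau_i)-\overline w(\tau_j)\big)(\tau_i-\tau_j)\le0,$$

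and likewise $\det V\le0$.

Since $\det T'=\Delta>0$, continuity gives $x,z\ge0$ such that $U+xT'$ and $V+zT'$ are singular. Both lie in $\mathcal C$. Their sum $(1+x+z)T'$ has rank two, so each has rank one. Dividing by $1+x+z$ completes the proof. ∎

**Putting together.** The two summands have rows proportional to $(1-h,h)$ and $(1-\ell,\ell)$ respectively, for some $\ell<h$ in $[0,1]$. Since they add up to $T'$, their row sums are the right-hand sides of (8). Nonnegativity forces $\ell\le a$ and $h\ge b$.

Apply the first inequality defining $\mathcal C$ to the first summand, and the second inequality to the second summand:

$$\alpha h(b-\ell)\le b\,\nu(a-\ell,b-\ell),\qquad\alpha(1-\ell)(h-a)\le(1-a)\,\nu(h-a,h-b).$$

This proves (3) and its version for $\alpha^*_{\rm av}$.

**Closed form.** Set $x=a-\ell$ and $z=h-b$. If either is zero, the objective in (3) vanishes. Otherwise the reciprocals of its two terms are

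$$\Big(1+\frac\Delta x\Big)\Big(1+\frac zb\Big)\qquad\text{and}\qquad\Big(1+\frac\Delta z\Big)\Big(1+\frac x{1-a}\Big).$$

By the Cauchy–Schwarz inequality, their product is at least $\big(1+\sqrt{\Delta/(1-a)}\big)^2\big(1+\sqrt{\Delta/b}\big)^2$. At $x=\sqrt{\Delta(1-a)}$ and $z=\sqrt{\Delta b}$, equality holds and the two reciprocals coincide. This point is admissible under the stated conditions, which gives (4). ∎

## C Control of the overall reject rate

**Proof of (5).** The Bayes risk is $(1-\Delta)/6$. Let $g$ be fair with risk at most this value. Given acceptance, $S$ and $g$ are independent Bernoulli variables. Write their means as $(1+x)/2$ and $(1+z)/2$.

The event $g\ne S$ has conditional probability $(1-xz)/2$, and any such prediction is wrong with probability at least $1/3$. Hence $xz\ge\Delta$, and by symmetry we may assume $x,z>0$.

Since $\mathbb P(S=X=1)=(1+\Delta)/4$, the event $\{S=g=1,\ X=0\}$ has conditional probability at least

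$$\frac{(1+x)(1+z)}4-\frac{1+\Delta}{4\,\mathrm{NAb}(g)}.$$

On this event the prediction is wrong with probability $2/3$. Adding the two contributions,

$$1-\Delta\ge6\mathcal R(g)\ge1-xz+(1+x)(1+z)-\frac{1+\Delta}{\mathrm{NAb}(g)}.$$

Thus $(1+\Delta)/\mathrm{NAb}(g)\ge1+\Delta+x+z\ge(1+\sqrt\Delta)^2$. ∎

**A family of complementary pairs.** We now prove Theorem 3.3. Let $\theta=1/\omega$. For $\beta\in[0,1]$, put $\gamma=(1-\beta)/(1-\theta\beta)\in[0,1]$, and define on the two extreme groups

$$A=\begin{pmatrix}\theta\beta^2&\beta\\\beta&1\end{pmatrix},\qquad B=\begin{pmatrix}1&\gamma\\\gamma&\theta\gamma^2\end{pmatrix}.$$

Since $\theta b(1-a)=a(1-b)$, both $T'\circ A$ and $T'\circ B$ have rank one. Expanding each entry gives

$$(1-\theta)A+(1-\theta\beta)^2B=C\,\mathbf 1,\qquad C=1-2\theta\beta+\theta\beta^2>0.\tag{9}$$

With $\lambda_s=(t_s-a)/\Delta$, extend $A$ to all groups by

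$$T_{sy}A_{sy}=(1-\lambda_s)T_{-y}A_{-y}+\lambda_sT_{+y}A_{+y},$$

and extend $B$ in the same way. The rank remains one. Each new entry is an average of two old entries, with weights that do not depend on the filter. Hence (9) and all entrywise bounds are preserved.

**Choice of $\beta$.** At $\beta=0$, all entries of $B$ are at least $\theta$. If $\mathrm{NAb}(f_A)\ge\mathrm{NAb}(f_B)$ there, both coverages are at least $\theta$ and we are done. The same holds if $\mathrm{NAb}(f_B)\ge\mathrm{NAb}(f_A)$ at $\beta=1$, where all entries of $A$ are at least $\theta$.

Otherwise, by continuity, the two coverages agree at some $\beta$. By (9), their common value is $C/\big(\kappa^2+(1-\theta\beta)^2\big)$, where $\kappa=\sqrt{1-\theta}$. The identity

$$(1+\kappa)C-\kappa^2-(1-\theta\beta)^2=\kappa(1-\kappa)\big(1-(1+\kappa)\beta\big)^2\ge0$$

shows that this value is at least $1/(1+\kappa)$. In all cases, Theorem 3.1 gives $\alpha^*_{\rm av}\ge\theta\wedge(1+\kappa)^{-1}$.

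**Sharpness.** In Example 3.4, $\omega=(1+\Delta)^2/(1-\Delta)^2$, which takes every value above one. There $\kappa=2\sqrt\Delta/(1+\Delta)$, so (5) reads $\alpha^*_{\rm av}\le(1+\kappa)^{-1}$.

For any two-group table, Theorem 3.2 gives $\alpha^*_{\rm av}\le\max_\ell(\bar t-\ell)/(b-\ell)=\bar t/b$. Letting $p_+\to0$, and then $a\to0$ with $\omega$ fixed, makes this bound tend to $1/\omega$. ∎

## D Common reject rates

**Proof of Proposition 2.1.** We use the quantile averaging of Chzhen et al. (2020) and Gaucher et al. (2023). Let $Q_s$ be the quantile functions. Let $U$ be the rank of $\eta$ within its group, with ties broken at random. Then $U$ is uniform and independent of $S$, and $\eta=Q_S(U)$.

By continuity, $Q_s(1-t_s)=1/2$. The $\Lambda$-Lipschitz function $Q=\sum_sp_sQ_s$ therefore equals $1/2$ at some $u_0\in[1-b,1-a]$. Since $|2Q_s(v)-1|\le2\Lambda|v-(1-t_s)|$ and $|u_0-(1-t_s)|\le\Delta$, the rule $\mathbb 1(U>u_0)$ has excess risk at most $\Lambda\Delta^2$.

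Let $\rho=2\Lambda\Delta^2/\Gamma$. The assumption gives $\Lambda\rho\le\Gamma$. Also $\Gamma=\mathbb E|\eta-\frac12|\le\Lambda/2$, so $\rho\le1/2$. Let $g$ follow the above rule, but abstain when $U$ falls in a fixed subinterval of $[0,1]$ of length $\rho$ containing $u_0$. As a function of $U$, the classifier $g$ is fair and rejects each group at rate $\rho$.

Given $U=v$, the rule errs with probability at least $\frac12-\Lambda|v-u_0|$. Therefore

$$(1-\rho)\mathcal R(g)\le\mathcal R(f^*)+\Lambda\Delta^2-\frac\rho2+\frac{\Lambda\rho^2}2\le\mathcal R(f^*)-\frac\rho2+\rho\Gamma=(1-\rho)\mathcal R(f^*).\qquad∎$$

**Proof of Proposition 2.2.** Take $A_{s1}=a/t_s$ and $A_{s0}=(1-b)/(1-t_s)$. Every row of $T\circ A$ equals $(1-b,a)$, so $f_A$ is fair and accepts each group at rate $1-\Delta$. Every error of $f_A$ is an error of $f$, which gives the first claim.

For the second, let $(S,X)\sim m$ and $0<\epsilon<\frac12\min_sp_s$. Let $Y\ne X$ with probability $\epsilon/p_-$ on the cell $(-,1)$, with probability $\epsilon/p_+$ on the cell $(+,0)$, and never elsewhere. Then $f^*=X$ and $\mathcal R(f^*)=\epsilon(1-\Delta)$.

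Any prediction $1$ in group $-$ is wrong with probability at least $\epsilon/p_-$. Any prediction $0$ in group $+$ is wrong with probability at least $\epsilon/p_+$. Under a common reject rate, $S$ still has law $p$ given acceptance. A fair $g$ with positive rate $\tau$ thus has $\mathcal R(g)\ge\tau\epsilon+(1-\tau)\epsilon=\epsilon$. ∎

Atoms are not the cause of this gap. Append an independent uniform coordinate to $X$, and use it to move $\eta$ by at most $\zeta$. This can make $\eta$ non-atomic, and it changes every risk by at most $\zeta$.

## E Control of the empirical method

The identity $c_hA^h+c_\ell A^\ell=\mathbf 1$ holds whichever table is used to build the filters. Hence (6) holds under the true distribution, which gives the first claim.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|T_{sy}/\hat T_{sy}-1|\le u$ for all $s,y$. We work on this event. Let $\hat\alpha^\tau_s$ be the empirical version of (1). For $\tau\in\{\ell,h\}$,

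$$\mathbb P(\hat g_\tau=1\mid S=s)=\hat\alpha^\tau_s\,\tau\,\frac{T_{s1}}{\hat T_{s1}},\qquad\mathbb P(\hat g_\tau=0\mid S=s)=\hat\alpha^\tau_s(1-\tau)\frac{T_{s0}}{\hat T_{s0}}.$$

**Reject rate.** Summing these gives $\mathrm{NAb}_s(\hat g_\tau)\ge(1-u)\hat\alpha^\tau_s\ge(1-u)\hat\alpha$.

**Demographic Parity.** With $k=2\tau-1$, every $\mathrm{PT}_s(\hat g_\tau)$ lies in

$$\left[\frac{\tau(1-u)}{1-uk},\ \frac{\tau(1+u)}{1+uk}\right].$$

This interval has length $u(1-k^2)/(1-u^2k^2)\le u$. It also contains $\mathrm{PT}(\hat g_\tau)$, which is an average of the group-wise rates.

**Risk.** By (8), the two weights in (6) are at least $(1-u)\pi$ and $(1-u)(1-\pi)$. The last claim follows. ∎

## F Many labels

### F.1 Upper bound

We may assume $\varrho\le1/16$. Write $T_{sy}=\bar T_y(1+D_{sy})$, so that $|D_{sy}|\le\varepsilon$. Let $J=\lfloor1/(4\varrho)\rfloor\ge1/(5\varrho)$. Partition the labels into blocks $B_1,\dots,B_J$, possibly empty, of size at most $k=\lceil L/J\rceil$. We construct a random filter whose mean is a constant matrix.

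**Correlated signs.** This step uses the hypercube sampling device of Duchi et al. (2018). Let $(\sigma_y)$ be independent uniform signs. A sum $\Sigma_n$ of $n$ such signs satisfies, by Hölder's inequality,

$$\kappa_n:=\frac{\mathbb E|\Sigma_n|}n\ge\frac{(\mathbb E\Sigma_n^2)^{3/2}}{n(\mathbb E\Sigma_n^4)^{1/2}}\ge\frac1{\sqrt{3n}}.$$

For a group $s$ and a block $B_j$ of size $n\ge1$, let $(z_y)_{y\in B_j}$ be independent signs with means $D_{sy}/\varepsilon$. Set

$$F_{sj}(\sigma)=\frac\varepsilon{\kappa_n}\,\mathbb E_z\,\mathrm{sign}\Big(\sum_{y\in B_j}z_y\sigma_y\Big),$$

with $\mathrm{sign}(0)=0$. For an empty block, set $F_{sj}=0$. By symmetry, $\mathbb E_\sigma\big[\sigma_y\,\mathrm{sign}(\sum_{y'\in B_j}z_{y'}\sigma_{y'})\big]=\kappa_nz_y$ for $y\in B_j$. Therefore

$$\mathbb EF_{sj}=0,\qquad\mathbb E[F_{sj}\sigma_y]=D_{sy}\ \ (y\in B_j),\qquad|F_{sj}|\le\varepsilon\sqrt{3k}.\tag{10}$$

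**The random filter.** Write $\bar T(B)=\sum_{y\in B}\bar T_y$. Draw $I\in[J]$, independently of $\sigma$, with probabilities $\pi_j=\frac12\big(\bar T(B_j)+1/J\big)$. Define

$$U_s=1+(4J-1)F_{sI}(\sigma),\qquad V_y=1-\mathbb 1(y\in B_I)\frac{1-\sigma_y}{4J\pi_I}.$$

Since $4J\pi_I=2\big(1+J\bar T(B_I)\big)$, we have $V_y\in[0,1]$ and $\sum_y\bar T_yV_y\ge1-1/J$.

We also have $L\varepsilon^2\le\varrho^3$, $\varepsilon\le\varrho^2$ and $J\le1/(4\varrho)$. Together with (10), these give

$$|U_s-1|\le4\sqrt{3\varepsilon^2(JL+J^2)}\le4\sqrt{3\Big(\frac{\varrho^2}4+\frac{\varrho^2}{16}\Big)}\le4\varrho.$$

Consequently,

$$A_{sy}=\frac{(1-\varepsilon)\,U_sV_y}{(1+4\varrho)(1+D_{sy})}$$

is a filter. The matrix $T\circ A$ is proportional to $(U_s\cdot\bar T_yV_y)_{s,y}$, so it has rank one. Its row sums are at least

$$(1-\varepsilon)\,\frac{1-4\varrho}{1+4\varrho}\,(1-5\varrho)\ge1-14\varrho.$$

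**Complementarity.** For $y\in B_j$, (10) gives

$$\mathbb E[U_sV_y]=1-\frac1{4J}\,\mathbb E\big[(1+(4J-1)F_{sj})(1-\sigma_y)\big]=\Big(1-\frac1{4J}\Big)(1+D_{sy}).$$

Thus $\mathbb EA$ is a positive multiple of $\mathbf 1$. The finitely many values of $A$ form a complementary family in $\mathcal F_{1-14\varrho}$. Theorem 3.1 gives the upper bound.

### F.2 Lower bound

Suppose that $\alpha$ is attainable for every pair $(p,T)$ in the definition of $\rho^*(L,\varepsilon)$, and set $\lambda=(1-\alpha)/\alpha$. It suffices to show that $\lambda\ge\varrho$, since then $1-\alpha\ge\varrho/(1+\varrho)\ge\frac12(1\wedge\varrho)$.

Example 3.4 with $\Delta=\varepsilon$, together with $N_{\rm gr}\le N_{\rm av}$, gives $\lambda\ge2\sqrt\varepsilon/(1+\varepsilon)\ge\sqrt\varepsilon$.

For the other term, let $n=\lfloor L/2\rfloor$. Take equally likely groups $s\in\{-1,1\}^n$ and labels $(i,\varsigma)\in[n]\times\{-1,1\}$. Set

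$$\psi_{s,(i,\varsigma)}=\varsigma s_i,\qquad T_{sy}=\frac{1+\varepsilon\psi_{sy}}{2n}.$$

Then $\bar T_y=1/(2n)$ and $\langle m,\psi\rangle=\varepsilon$. By Theorem 3.1, $m$ is a convex combination of laws $q^A$ with $A\in\mathcal F_\alpha$. One of them satisfies $\langle q^A,\psi\rangle\ge\varepsilon$.

For this filter, let $\alpha_s\in[\alpha,1]$ be the group-wise acceptance rates and $\bar\alpha$ their mean. Let $\tau$ be the common law of the accepted prediction. Since $\bar\alpha\tau_y\le\bar T_y$,

$$\sum_y\Big(\tau_y-\frac1{2n}\Big)^2=\sum_y\tau_y^2-\frac1{2n}\le\frac1{2n\alpha}-\frac1{2n}=\frac\lambda{2n}.$$

The vector $v_i=\tau_{(i,1)}-\tau_{(i,-1)}$ therefore satisfies $\|v\|_2^2\le\lambda/n$. Using $\mathbb E\langle S,v\rangle=0$ and $\mathbb E|\langle S,v\rangle|\le\|v\|_2$, we obtain

$$\varepsilon\le\langle q^A,\psi\rangle=\frac1{\bar\alpha}\,\mathbb E\Big[\Big(\alpha_S-\frac{1+\alpha}2\Big)\langle S,v\rangle\Big]\le\frac\lambda2\|v\|_2\le\frac{\lambda^{3/2}}{2\sqrt n}.$$

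Hence $\lambda^3\ge4n\varepsilon^2\ge L\varepsilon^2$, which completes the proof of Theorem 5.1. ∎
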